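# THE RADIUS OF LOCAL OPTIMALITY FOR A BILINEAR REACTION–DIFFUSION SYSTEM WITH A LARGE CONTROL BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order sufficient conditions guarantee that a control is optimal in some $L^2$-ball, but say nothing about its size. We study how the largest such radius $\rho(M)$ depends on an inactive upper control bound $M$. The setting is a distributed tracking problem for a cooperative bilinear reaction–diffusion system with Neumann conditions on a bounded $C^1$ domain of $\mathbb R^n$, with a nonzero, nonnegative, continuous initial state and a bounded target. For $n=2$, the radius stays bounded away from zero. For $n\ge3$, the same holds if the adjoint state of the controlled species stays strictly above $-\sqrt r$, where $r$ is the Tikhonov parameter. If it falls below $-\sqrt r$ somewhere, then $\rho(M)^2\sim c\,M^{1-n/2}\log M$ as $M\to\infty$. We determine $c$ exactly, in terms of the threshold mass of a saturated Schrödinger energy and the minima of the adjoint state over the domain and over its boundary.

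**Keywords.** Bilinear control; Radius of optimality; Second-order analysis; Two-norm discrepancy.

**2020 Mathematics Subject Classification.** 49K20, 49K40, 35K57.

## 1. INTRODUCTION

In population models, a control often acts on a growth rate and therefore multiplies the state. The resulting optimization problems are nonconvex, and local optimality is certified by second-order conditions. Such a certificate is valid in a ball whose radius comes from an argument by contradiction. This paper asks how large that ball is.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^1$ boundary. Put $Q=(0,T)\times\Omega$ and $\Gamma=(0,T)\times\partial\Omega$. We consider the system studied by El Mezegueldy [5, Section 6],

$$
\begin{cases}
\dot y_1-\Delta y_1=y_2,\qquad \dot y_2-\Delta y_2=y_1+uy_2&\text{in }Q,\\
\partial_\nu y_1=\partial_\nu y_2=0&\text{on }\Gamma,\\
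y(0)=y_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Its solution is denoted by $y_u$. The cost functional and the admissible set are

$$
J(u)=\frac12\int_Q|y_u-y_d|^2+\frac r2\int_Qu^2,\qquad U_M=\{u\in L^\infty(Q):m\le u\le M\}.
$$

Throughout, $r>0$, $m\in\mathbb R$ and $y_d\in L^\infty(\Omega)^2$. The initial state $y_0\in C(\overline\Omega)^2$ has nonnegative components and is not identically zero.

Suppose that $\bar u$ satisfies the first-order condition with the upper bound inactive, and that $J''(\bar u)$ is positive on nonzero critical directions. Then $\bar u$ is a strict local minimizer in $U_M$ for the $L^2(Q)$-norm [5, Theorem 6.4]. Its *radius of local optimality* is

$$
\rho(M)=\inf\{\|u-\bar u\|_{L^2(Q)}:\ u\in U_M,\ u\ne\bar u,\ J(u)\le J(\bar u)\},
$$

with $\inf\emptyset=+\infty$. Neither $\bar u$ nor the hypotheses change when $M$ increases. The dependence of $\rho$ on $M$ thus measures how much of the two-norm discrepancy remains in the $L^2$ statement.

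Our main contribution is the exact asymptotic behavior of this radius. Let $\bar\phi=(\bar\phi_1,\bar\phi_2)$ be the adjoint state of $\bar u$, and set

$$
p_Q=\max_{\overline Q}(-\bar\phi_2),\qquad p_\Gamma=\max_{\overline\Gamma}(-\bar\phi_2),\qquad
\kappa(p)=\begin{cases}\dfrac{p^2}{p^2-r},&p>\sqrt r,\\[4pt] +\infty,&p\le\sqrt r.\end{cases}
$$

Let $\Psi(s)=s^2/2$ for $0\le s\le1$ and $\Psi(s)=s-1/2$ for $s\ge1$, and define

$$
\mu_n=\inf\Big\{\int_{\mathbb R^n}\psi^2:\ \psi\in H^1(\mathbb R^n),\ \int_{\mathbb R^n}|\nabla\psi|^2<\int_{\mathbb R^n}\Psi(\psi^2)\Big\}.\tag{1.2}
$$

For $n\ge3$, we prove in Theorem 5.1 that

$$
\lim_{M\to\infty}\frac{\rho(M)^2}{M^{1-n/2}\log M}=\mu_n\min\{\kappa(p_\Gamma),\,2\kappa(p_Q)\}.\tag{1.3}
$$

If $n=2$ or $p_Q<\sqrt r$, the radius is bounded below independently of $M$ (Theorem 3.1). The dimensions two and three, which are treated together in [5], therefore behave differently.

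The factors in (1.3) have the following meaning. A nearby competitor must first raise the population to a level close to $M$, on a logarithmic scale, in a very small region. In units of $M^{1-n/2}\log M$, this requires a squared control norm of $2\mu_n$ in the interior and $\mu_n$ at the reflecting boundary. The competitor must then recover this expense, and each further unit of squared norm lowers $J$ by at most $(p^2-r)/2$, where $p=-\bar\phi_2$. This rate is approached by controls that concentrate along a set of codimension two.

The abstract theory of Casas and Tröltzsch [3] and its bilinear applications [2, 5] give a positive radius for each fixed admissible set. Quantitative work on second-order conditions has addressed their verification [7, 13]. Bounds on the adjoint state that imply global optimality were given by Ahmad Ali, Deckelnick and Hinze [1], and our case $p_Q<\sqrt r$ is a local, one-sided version of their idea. Control bounds can be dispensed with in the existence theory for additive controls [4], and in uniqueness results for scalar bilinear controls [6]. To our knowledge, neither the rate nor the constant in (1.3) was known.

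The closest analytic work concerns large deviations of the stochastic heat equation. Meerson, Sasorov and Vilenkin [12] found, by physical arguments, that above two dimensions the cost of amplification is linear in its logarithm and is set by a microscopic cutoff. In two dimensions, Le Doussal [10], with one bound credited there to Tsai, identifies the slope as the mass of the Townes soliton. Proposition 4.1 and Lemma 4.2 are counterparts for $n\ge3$, with a pointwise bound as cutoff and a reflecting boundary. We also use the classical duality between eigenvalue bounds and Sobolev inequalities [11]. Lemma 4.3 is based on the logarithmic growth of mass for the critical equation $\dot z-\Delta z=z^2$ in the plane [9].

The paper is organized as follows. Section 2 collects properties of the state equation. Section 3 reduces the problem to the large part of the control and treats the uniform cases. Section 4 determines the cost of amplifying the state. Section 5 proves (1.3), Section 6 gives examples, and Section 7 concludes.

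## 2. PROPERTIES OF THE STATE EQUATION

We write $\|\cdot\|_q$ for space–time $L^q$-norms and $\|\cdot\|$ for spatial $L^2$-norms. Positive constants $c,C$ may change from line to line and never depend on $M$. All equations on $\Omega$ carry Neumann conditions.

The Neumann heat kernel $K_t$ of a bounded Lipschitz domain is symmetric, has unit mass, and satisfies

$$
c\,t^{-n/2}e^{-C|x-x'|^2/t}\le K_t(x,x')\le C\,t^{-n/2}e^{-c|x-x'|^2/t},\qquad0<t\le2T;\tag{2.1}
$$

see [8, Chapter 3]. In particular, $K_t(x,x')\le C|x-x'|^{-n}$. We put $Gf(t)=\int_0^te^{(t-s)\Delta}f(s)\,ds$.

For $u\in L^\infty(Q)$ and $f\in L^2(Q)$, let $z=S_uf$ solve

$$
\dot z_1-\Delta z_1=z_2,\qquad\dot z_2-\Delta z_2=z_1+uz_2+f,\qquad z(0)=0.
$$

The operator $S_u:L^2(Q)\to L^2(Q)^2$ is compact by the Aubin–Lions lemma. Since the system is cooperative, $f\ge0$ implies $z_1,z_2\ge0$. Scalar comparison then gives, with $\omega=1+\|u\|_\infty$,

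$$
\int_0^te^{(t-s)(\Delta-\omega)}f(s)\,ds\le z_2(t)\le z_1(t)+z_2(t)\le\int_0^te^{(t-s)(\Delta+\omega)}f(s)\,ds.\tag{2.2}
$$

Likewise $y_u\ge0$, and (2.1) gives $y_{u,2}>0$ on $(0,T]\times\overline\Omega$. The adjoint state $\phi_u$ solves

$$
-\dot\phi-\Delta\phi=(\phi_2,\ \phi_1+u\phi_2)+y_u-y_d,\qquad\phi(T)=0.
$$

The heat equation maps data in $C(\overline\Omega)\times L^q(Q)$, $q>1+n/2$, continuously into $C(\overline Q)$ [14, Theorem 5.5]. By interpolation, for each fixed $N$ the map $u\mapsto(y_u,\phi_u)$ is therefore bounded and continuous from $(U_N,\|\cdot\|_2)$ into $C(\overline Q)^4$.

For $u,v\in L^\infty(Q)$, the difference $z=y_{u+v}-y_u$ equals $S_u(v\,y_{u+v,2})$. Testing its equation with $\phi_u$ gives the exact formula

$$
J(u+v)-J(u)=\int_Q(\phi_{u,2}y_{u,2}+ru)v+\int_Q\phi_{u,2}\,v z_2+\frac12\|z\|_2^2+\frac r2\|v\|_2^2.\tag{2.3}
$$

**Lemma 2.1.** *Let $n\ge3$ and $0\le f\in L^\infty(Q)$, and put $f^\flat(x)=\int_0^Tf(t,x)\,dt$. For all $\tau,H>0$,*

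$$
\|Gf\|_\infty\le\tau\|f\|_\infty+C\min\{\tau^{-n/2}\|f\|_1,\ \tau^{(2-n)/4}\|f\|_2\},\tag{2.4}
$$

$$
\|Gf\|_2\le\tau\|f\|_2+C\tau^{(2-n)/4}\|f\|_1,\tag{2.5}
$$

$$
\|\min(Gf,H)\|_2^2\le CH^{1-2/n}\|f\|_1^{1+2/n},\tag{2.6}
$$

$$
\|Gf\|_2^2\le C\int_\Omega\int_\Omega\frac{f^\flat(x)f^\flat(x')}{|x-x'|^{n-2}}\,dx\,dx'.\tag{2.7}
$$

*Proof.* Split $G=G'+G''$ according to whether $t-s\le\tau$ or $t-s>\tau$. The operator $G'$ has norm at most $\tau$ on every $L^q(Q)$. The kernel of $G''$ is bounded by $C\tau^{-n/2}$, and its $L^2(Q)$-norm in either pair of variables is at most $C\tau^{(2-n)/4}$. This proves (2.4) and (2.5).

Given $\lambda>0$ and $f\neq0$, choose $\tau$ with $C\tau^{-n/2}\|f\|_1=\lambda/2$. Then

$$
|\{Gf>\lambda\}|\le2\tau\|f\|_1/\lambda\le C(\|f\|_1/\lambda)^{1+2/n}.
$$

Multiplying by $2\lambda$ and integrating over $(0,H)$ gives (2.6).

Finally, expand $\|Gf\|_2^2$ using the semigroup property. The resulting kernel is $\int_{\max(s,s')}^TK_{2t-s-s'}(x,x')\,dt$, which is at most $C|x-x'|^{2-n}$ by (2.1). This gives (2.7). □

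## 3. THE RADIUS OF LOCAL OPTIMALITY

Write $\bar y=y_{\bar u}$, $\bar\phi=\phi_{\bar u}$ and $z_v=S_{\bar u}(v\bar y_2)$. The derivatives of $J$ at $\bar u$ extend to $v\in L^2(Q)$ as

$$
J'(\bar u)v=\int_Q(\bar\phi_2\bar y_2+r\bar u)v,\qquad J''(\bar u)(v,v)=\|z_v\|_2^2+2\int_Q\bar\phi_2\,vz_{v,2}+r\|v\|_2^2.
$$

The following assumption is in force in Sections 3–5.

**Assumption 3.1.** The control $\bar u\in L^\infty(Q)$ satisfies:

(1) $\bar u=\max\{m,-\bar\phi_2\bar y_2/r\}$;

(2) $J''(\bar u)(v,v)>0$ for every nonzero $v$ in the critical cone

$$
C_{\bar u}=\{v\in L^2(Q):\ v\ge0\text{ a.e. on }\{\bar u=m\},\ J'(\bar u)v=0\}.
$$

Condition (1) is the first-order condition in $U_M$ for every $M>\|\bar u\|_\infty$. We fix $N=1+\|\bar u\|_\infty$ and consider $M\ge N$. Note that $p_Q\ge p_\Gamma\ge0$, because $\bar\phi(T)=0$.

The next result is known [3, 5]. We include the standard argument, which works in every dimension.

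**Proposition 3.1.** *For each $M\ge N$ there are $\delta,\rho>0$ such that $J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2$ for all $u\in U_M$ with $\|u-\bar u\|_2\le\rho$.*

*Proof.* Otherwise there are $u_j\in U_M$ with $0<\rho_j=\|u_j-\bar u\|_2\to0$ and $J(u_j)-J(\bar u)\le\rho_j^2/j$. Along a subsequence, $v_j=(u_j-\bar u)/\rho_j\rightharpoonup v$ in $L^2(Q)$. By compactness, $(y_{u_j}-\bar y)/\rho_j=S_{\bar u}(v_jy_{u_j,2})\to z_v$ strongly.

Divide (2.3) by $\rho_j^2$. Since $J'(\bar u)v_j\ge0$, we obtain $v\in C_{\bar u}$ and

$$
J''(\bar u)(v,v)+r(1-\|v\|_2^2)\le0.
$$

As $\|v\|_2\le1$, this is impossible both for $v=0$ and for $v\ne0$. □

**Remark 3.1.** The number $\rho(M)$ is the supremum of the radii $\rho$ for which Proposition 3.1 holds with some $\delta>0$. Indeed, suppose that quadratic growth fails for some $\rho<\rho(M)$. Then that ball contains admissible controls $u_j$, bounded away from $\bar u$, with $J(u_j)\to J(\bar u)$. The tracking term is weakly sequentially continuous on $U_M$, so every weak limit point has cost at most $J(\bar u)$ and must equal $\bar u$. It follows that $\|u_j\|_2\to\|\bar u\|_2$. Hence $u_j\to\bar u$ strongly, a contradiction.

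For $u\in U_M$, we use the notation

$$
\hat u=\min(u,N),\qquad w=u-\hat u,\qquad z=y_u-y_{\hat u},\qquad\hat y=y_{\hat u},\qquad\hat\phi=\phi_{\hat u}.\tag{3.1}
$$

Then $0\le w\le M$ and $z=S_{\hat u}(w\,y_{u,2})\ge0$. Each of $\|\hat u-\bar u\|_2$, $\|w\|_2$ and $|\{w>0\}|^{1/2}$ is at most $\|u-\bar u\|_2$.

**Lemma 3.1.** *There is $\rho_1>0$, independent of $M$, with the following property. If $u\in U_M$, $0<\|u-\bar u\|_2\le\rho_1$ and $J(u)\le J(\bar u)$, then $w\neq0$ and*

$$
\|z\|_2^2+r\|w\|_2^2\le-2\int_Q\hat\phi_2\,wz_2.\tag{3.2}
$$

*Proof.* For small $\rho_1$, Proposition 3.1 in $U_N$ gives $J(\hat u)\ge J(\bar u)\ge J(u)$ and excludes $u=\hat u$. Since $\bar\phi_2\bar y_2+rN\ge r$, continuity also gives $\hat\phi_2\hat y_2+rN\ge0$. Apply (2.3) at $\hat u$ with increment $w$. The first integral is nonnegative because $\hat u=N$ on $\{w>0\}$, and (3.2) follows. □

**Theorem 3.1.** *Let Assumption 3.1 hold. If $n=2$ or $p_Q<\sqrt r$, then $\inf_{M\ge N}\rho(M)>0$.*

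*Proof.* Let $u$ be as in Lemma 3.1. We reach a contradiction when $\|u-\bar u\|_2$ is below a threshold independent of $M$.

If $p_Q<p<\sqrt r$, then $-\hat\phi_2\le p$ for small $\|u-\bar u\|_2$. Since $wz_2\ge0$, the right-hand side of (3.2) is at most $\|z\|_2^2+p^2\|w\|_2^2$. This contradicts $w\ne0$.

If $n=2$, the energy estimate and Ladyzhenskaya's inequality give $\|S_{\hat u}f\|_4\le C\|f\|_{4/3}$. Hence $\|z\|_4\le C\|w\|_{4/3}+C\|w\|_2\|z\|_4$, and the last term can be absorbed. By (3.2),

$$
r\|w\|_2^2\le C\|w\|_{4/3}^2\le C|\{w>0\}|^{1/2}\|w\|_2^2\le C\|u-\bar u\|_2\|w\|_2^2,
$$

which again contradicts $w\ne0$. □

## 4. AMPLIFICATION PROPERTIES OF THE CONTROL

In Sections 4 and 5 we assume $n\ge3$, and we write

$$
\mu=\mu_n,\qquad k=n-2,\qquad E_M=M^{1-n/2}\log M.
$$

Dilating any nonzero function shows that $\mu<\infty$. The bound $\Psi(s)\le s^{1+2/n}$ and the Gagliardo–Nirenberg inequality $\int|\psi|^{2+4/n}\le C\|\nabla\psi\|^2\|\psi\|^{4/n}$ show that $\mu>0$. The function $\Psi$ arises from the identity

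$$
\Psi(s)=\max_{0\le V\le1}\big(Vs-\tfrac12V^2\big),\tag{4.1}
$$

where the maximum is attained at $V=\min(s,1)$.

**Lemma 4.1.** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all $M>0$, all measurable $0\le W\le M$ on $\Omega$, and all $\zeta\in H^1(\Omega)$,*

$$
\int_\Omega W\zeta^2\le(1-c_\varepsilon)\|\nabla\zeta\|^2+\Big(\frac{1+\varepsilon}{\theta\mu}M^{n/2-1}\|W\|^2+C_\varepsilon\Big)\|\zeta\|^2
$$

*with $\theta=1$. For $\zeta\in H_0^1(\Omega)$, the inequality holds with $\theta=2$.*

*Proof.* On $\mathbb R^n$, (1.2) and (4.1) give $\int V\psi^2\le\|\nabla\psi\|^2+\frac12\|V\|^2$ whenever $0\le V\le1$ and $\|\psi\|^2<\mu$. By homogeneity and a dilation by $\sqrt{D/M}$, it follows that for every $D>0$,

$$
\int_{\mathbb R^n}W\zeta^2\le D\|\nabla\zeta\|^2+\frac{D^{-n/2}}{2\mu}M^{n/2-1}\|W\|^2\|\zeta\|^2.\tag{4.2}
$$

Choose $D<1$ with $D^{-n/2}=1+\varepsilon$. Extension by zero proves the case $\theta=2$.

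By even reflection, (4.2) holds on a half-space with $\mu$ in place of $2\mu$. Choose $\delta>0$ with $D(1+\delta)^2<1$. Take finitely many smooth functions $\chi_i$ with $\sum\chi_i^2=1$ on $\overline\Omega$. We require each to be supported either in $\Omega$ or in a ball where $\partial\Omega$ is a graph of slope at most $\delta$.

The shear that flattens such a graph preserves volume and changes the length of gradients by a factor at most $1+\delta$. Apply the half-space or whole-space inequality to each $\chi_i\zeta$ and sum. The claim follows from

$$
\sum_i\|\nabla(\chi_i\zeta)\|^2=\|\nabla\zeta\|^2+\sum_i\|\zeta\nabla\chi_i\|^2.\qquad\square
$$

The next proposition bounds the height that the state can reach with a given amount of control.

**Proposition 4.1.** *Let $M\ge1$, $\hat u\in U_N$ and $0\le w\le M$. Put $z=y_{\hat u+w}-y_{\hat u}$ and $\sigma=z_1+z_2$. Assume one of the following:*

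(i) *$O=\Omega$ and $\theta=1$;*

(ii) *$O$ is open, $\overline O\subset\Omega$, $\sigma<1$ on $[0,T]\times\partial O$, and $\theta=2$.*

*Then, for every $\varepsilon>0$ and $t\in[0,T]$,*

$$
\sup_O\sigma(t)\le C_\varepsilon\exp\Big(\frac{1+\varepsilon}{\theta\mu}M^{n/2-1}\int_0^t\!\!\int_Ow^2\Big),
$$

*where $C_\varepsilon$ is independent of $M$, $\hat u$, $w$ and $O$.*

*Proof.* **Step 1. Truncation.** The function $s=e^{-(1+N)t}\sigma\ge0$ satisfies $\dot s-\Delta s\le w(s+C)$ and $s(0)=0$. Define $\beta(s)=(s-1)_+^3$ for $s\le2$ and $\beta(s)=3s-5$ for $s\ge2$. This function is convex and of class $C^{1,1}$. Since $2/n\le2/3$,

$$
(s+C)\beta'(s)\le\beta(s)+C'\beta(s)^{2/n}.
$$

Put $\zeta=\beta(s)\mathbf 1_O$ and $W=w\mathbf 1_O$. In case (ii), $\beta(s)$ vanishes near $[0,T]\times\partial O$, so $\zeta(t)\in H_0^1(\Omega)$. In both cases convexity gives, in the weak sense,

$$
\dot\zeta-\Delta\zeta\le W(\zeta+C\zeta^{2/n}),\qquad\zeta(0)=0.\tag{4.3}
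$$

**Step 2. Energy estimate.** By the Gagliardo–Nirenberg and Young inequalities,

$$
C\int_\Omega W\zeta^{1+2/n}\le C\|W\|\,\|\zeta\|_{H^1}\|\zeta\|^{2/n}\le c_\varepsilon\|\zeta\|_{H^1}^2+C_\varepsilon\|W\|^2\|\zeta\|^{4/n}.
$$

Set $X=M^{n/2}\|\zeta\|^2$ and $b=M^{n/2-1}\|W\|^2$. Testing (4.3) with $\zeta$ and using Lemma 4.1, we obtain

$$
\tfrac12\dot X\le\Big(\frac{1+\varepsilon}{\theta\mu}b+C_\varepsilon\Big)X+C_\varepsilon bX^{2/n}\le\Big(\frac{1+2\varepsilon}{\theta\mu}b+C_\varepsilon\Big)(X+C_\varepsilon').
$$

The second inequality uses $2/n<1$. Grönwall's inequality yields

$$
X(t)^{1/2}\le C_\varepsilon\exp\Big(\frac{1+2\varepsilon}{\theta\mu}\int_0^tb\Big).
$$

**Step 3. Pointwise estimate.** By (4.3), $\dot\zeta-\Delta\zeta\le CM(1+\zeta)$. Put $t'=(t-1/M)_+$. Comparison and (2.1) give

$$
1+\zeta(t)\le Ce^{(t-t')\Delta}(1+\zeta(t'))\le C\big(1+X(t')^{1/2}\big).
$$

Since $s\le2+\zeta$ on $O$, the result follows after renaming $\varepsilon$. □

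The constant $\theta\mu$ in this estimate is sharp, as the following construction shows.

**Lemma 4.2.** *Let $(t_0,x_0)\in(0,T)\times\overline\Omega$ and $\varepsilon>0$. Put $\theta=1$ if $x_0\in\partial\Omega$, and $\theta=2$ otherwise. For large $M$ there are a time $t_*\in(t_0,t_0+CM^{-1}\log M]$ and a function $0\le w^0\le M-N$, vanishing outside $(t_0,t_*)\times B(x_0,CM^{-1/2})$, such that $f^0=w^0y_{\bar u+w^0,2}$ satisfies*

$$
\|w^0\|_2^2\le\theta(\mu+\varepsilon)E_M,\qquad\|f^0\|_1\ge\frac{cE_M}{\log^2M},\qquad\|Gf^0\|_2^2=o(E_M).
$$

*Proof.* By density and symmetric rearrangement, there is a radial, compactly supported $\psi$, admissible in (1.2), with $\|\psi\|^2<\mu+\varepsilon$. For $V=\min(\psi^2,1)$, identity (4.1) gives

$$
\lambda:=\frac{\int V\psi^2-\|\nabla\psi\|^2}{\|\psi\|^2}>\frac{\|V\|^2}{2(\mu+\varepsilon)}.\tag{4.4}
$$

Put $M'=M-N$ and $W(x)=M'V(\sqrt{M'}(x-x_0))$. The sets $\sqrt{M'}(\Omega-x_0)$ converge locally in measure to a half-space bounded by a hyperplane through the origin if $\theta=1$, and to $\mathbb R^n$ if $\theta=2$. By radial symmetry,

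$$
\|W\|_{L^2(\Omega)}^2=\big(\tfrac\theta2+o(1)\big)M^{2-n/2}\|V\|^2.
$$

Using the rescaled $\psi$ as a test function, we see that the largest Neumann eigenvalue $\lambda_M$ of $\Delta+W$ is at least $(\lambda-o(1))M$. Let $\chi\ge0$ be a corresponding eigenfunction.

Let $y$ be the state of $\bar u+W\mathbf 1_{\{t>t_0\}}$. For $t>t_0$,

$$
\frac{d}{dt}\int_\Omega y_2\chi\ge(\lambda_M-N)\int_\Omega y_2\chi.
$$

Since $\min\bar y_2(t_0)>0$, we get $\max y_2(t)\ge ce^{(\lambda_M-N)(t-t_0)}$. Thus $\max y_2$ first reaches $H=M/\log M$ at a time $t_*>t_0$ with

$$
t_*-t_0\le(1+o(1))\frac{\log M}{\lambda M}.
$$

Set $w^0=W\mathbf 1_{(t_0,t_*)}$. The first claim follows from (4.4).

Next, $f^0\le MH$. By (2.2) and (2.4),

$$
H\le C+C\tau MH+C\tau^{-n/2}\|f^0\|_1.
$$

Taking $\tau$ to be a small multiple of $1/M$ gives $\|f^0\|_1\ge cHM^{-n/2}$, which is the second claim. Finally, $(f^0)^\flat\le CM$ and is supported in a ball of radius $CM^{-1/2}$. Hence (2.7) gives $\|Gf^0\|_2^2\le CM^{1-n/2}$. □

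We need one more construction. Suppose that $F\ge0$ and $\dot Z-\Delta Z=F$ on $(0,\infty)\times\mathbb R^n$, with $Z(0)=0$. The multiplicative control that produces this source is $F/Z$, taken to be zero where $F=0$. The Cauchy–Schwarz inequality gives $\|F\|_1\le\|Z\|_2\|F/Z\|_2$. We show that equality can be approached.

Write $\xi=(\xi',\xi'')\in\mathbb R^2\times\mathbb R^k$ and $\Pi=(0,1)^k$. Let $g_t$ be the heat kernel of $\mathbb R^2$. For $A,R\ge1$ and $0<\tau\le1$, define

$$
a(\tau)=\frac1{A+\log(1/\tau)},\qquad\varphi=\frac{g_1^2\mathbf 1_{B_R}}{\int_{B_R}g_1^2},\qquad\varphi_\tau=\tau^{-1}\varphi(\cdot/\sqrt\tau),
$$

and

$$
F(\tau,\xi)=a'(\tau)\,\varphi_\tau(\xi')\,\mathbf 1_\Pi(\xi'').\tag{4.5}
$$

We set $F=0$ for $\tau>1$. Note that $\tau a'=a^2$ and $\|F\|_1=1/A$.

**Lemma 4.3.** *For every $\varepsilon>0$, one can choose $A$ and $R$ such that $Z(\tau)=\int_0^\tau e^{(\tau-s)\Delta}F(s)\,ds$ satisfies*

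$$
\|Z\|_2^2\,\|F/Z\|_2^2\le(1+\varepsilon)\|F\|_1^2
$$

*on $(0,\infty)\times\mathbb R^n$. Moreover, $Z$ remains square integrable if $\Delta$ is replaced by $D\Delta$ with $D>0$.*

*Proof.* Let $\chi_t$ be the heat evolution of $\mathbf 1_\Pi$ in $\mathbb R^k$. For $\tau\le1$, let $P_\tau$ be the probability measure on $(0,1)$ with distribution function $a(s\tau)/a(\tau)$. This function is at least $A/(A+\log(1/s))$. Hence $P_\tau$ concentrates at $0$ as $A\to\infty$, uniformly in $\tau$.

Scaling gives $Z(\tau,\xi)=\tau^{-1}a(\tau)\Phi_\tau(\xi'/\sqrt\tau,\xi'')$, where

$$
\Phi_\tau(\eta,\xi'')=\int_0^1(g_{1-s}*\varphi_s)(\eta)\,\chi_{\tau(1-s)}(\xi'')\,dP_\tau(s).
$$

Using $\tau a'=a^2$, we find

$$
A\int_0^1\|Z(\tau)\|^2d\tau=\int_0^1\|\Phi_\tau\|^2dP_1(\tau),\qquad
A\|F/Z\|_2^2=\int_0^1\Big\|\frac{\varphi\mathbf 1_\Pi}{\Phi_\tau}\Big\|^2dP_1(\tau).
$$

Fix $R$. Since $\|\chi_t\|\le1$, Minkowski's and Young's inequalities give

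$$
\|\Phi_\tau\|\le\int_0^1\min\{(1-s)^{-1/2}\|g_1\|,\ s^{-1/2}\|\varphi\|\}\,dP_\tau(s)\le\|g_1\|+o(1)
$$

as $A\to\infty$, uniformly in $\tau$. For $\tau>1$, we have $\|Z(\tau)\|\le CA^{-1}\min\{1,(\tau-1)^{-n/4}\}$, and this bound is square integrable because $n\ge3$. Therefore

$$
\limsup_{A\to\infty}A\|Z\|_2^2\le\int_{\mathbb R^2}g_1^2.
$$

The same bounds, with other constants, prove the last assertion of the lemma.

For the second factor, restrict the integral defining $\Phi_\tau$ to $s<1/2$. This gives $\Phi_\tau\ge c(R)>0$ on $B_R\times\Pi$, for all $A\ge1$ and $\tau\le1$. At each point of this set, $\liminf\Phi_\tau(\eta,\xi'')\ge g_1(\eta)$ as $A\to\infty$ and $\tau\to0$. The reverse Fatou lemma and the concentration of $P_1$ yield

$$
\limsup_{A\to\infty}A\|F/Z\|_2^2\le\int_{B_R}\frac{\varphi^2}{g_1^2}=\Big(\int_{B_R}g_1^2\Big)^{-1}.
$$

It remains to choose first $R$ and then $A$ large. □

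## 5. ASYMPTOTICS OF THE RADIUS

### 5.1. Lower bound

**Proposition 5.1.** *One has $\liminf_{M\to\infty}\rho(M)^2/E_M\ge\mu\min\{\kappa(p_\Gamma),2\kappa(p_Q)\}$.*

*Proof.* We may assume that the left-hand side is finite. Consider any sequence $M\to\infty$ and controls $u=u_M\in U_M\setminus\{\bar u\}$ with $J(u)\le J(\bar u)$ and $\|u-\bar u\|_2^2\le CE_M$. We use the notation (3.1) and put $\sigma=z_1+z_2$.

Lemma 3.1 applies for large $M$, and $\hat\phi\to\bar\phi$ uniformly. After passing to a subsequence, $\|w\|_2^2/E_M\to E$. Since $\|w\|_2\le\|u-\bar u\|_2$, it suffices to bound $E$ from below. Fix $\varepsilon\in(0,1)$ and $\delta>0$.

**Step 1. Only large values of the state lower the cost.** Inequality (3.2) gives $\|z\|_2\le C\|w\|_2$. Hence

$$
\|wz_2\|_1\le C\|w\|_2^2,\qquad\|w\|_1\le|\{w>0\}|^{1/2}\|w\|_2=o(\|w\|_2).\tag{5.1}
$$

By (2.2), $\sigma\le CGf$, where $f=w(1+z_2)$. By (2.5) with arbitrarily small fixed $\tau$, we have $\|Gw\|_2=o(\|w\|_2)$. Put $H=M^{1-\varepsilon}$. Applying (2.6) to $wz_2$ gives

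$$
\|\min(\sigma,H)\|_2^2\le o(\|w\|_2^2)+CH^{1-2/n}\|w\|_2^{2+4/n}=o(\|w\|_2^2),
$$

because $H^{1-2/n}E_M^{2/n}=M^{-\varepsilon(1-2/n)}(\log M)^{2/n}\to0$.

Let $\mathcal H=\{(t,x)\in\overline Q:\sigma\ge H\}$. The last estimate shows that $\int_{Q\setminus\mathcal H}wz_2=o(\|w\|_2^2)$. On $\mathcal H$ we use $-2\hat\phi_2wz_2-z_2^2\le(-\hat\phi_2)_+^2w^2$. Then (3.2) becomes

$$
(r-o(1))\|w\|_2^2\le\int_{\mathcal H}(-\hat\phi_2)_+^2\,w^2.\tag{5.2}
$$

In particular, $\mathcal H$ is nonempty for large $M$.

**Step 2. Separating the interior from the boundary.** Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. Divide $(\delta/2,\delta)$ into $\lceil\log^2M\rceil$ intervals of equal length $2h$. One of them, with center $d_0$, is such that $w'=w\mathbf 1_{\{|d-d_0|<h\}}$ satisfies

$$
\|w'\|_2^2\le CM^{1-n/2}/\log M.
$$

Taking $\tau$ to be an arbitrarily small multiple of $1/M$ in (2.4), we obtain $\|Gw'\|_\infty\to0$.

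For $j\ge0$, let $b_j$ be the supremum of $\sigma$ over $[0,T]\times\{|d-d_0|\le(1-2^{-j})h\}$, with $\sup\emptyset=0$. Points outside the $(j+1)$-st layer are at distance at least $2^{-j-1}h$ from the $j$-th layer. Split $f$ accordingly and use $K_t(x,x')\le C|x-x'|^{-n}$. This gives

$$
b_j\le C2^{jn}h^{-n}\|f\|_1+\eta(1+b_{j+1}),\qquad\eta=C\|Gw'\|_\infty\to0.
$$

For fixed $M$, the sequence $(b_j)$ is bounded. Once $2^n\eta\le1/2$, iteration gives

$$
b_0\le Ch^{-n}\|f\|_1+2\eta.
$$

The right-hand side tends to zero, since $h^{-1}\le C\log^2M$ and $\|f\|_1\le CE_M^{1/2}$ by (5.1). Thus $O_M=\{x\in\Omega:d(x)>d_0\}$ satisfies condition (ii) of Proposition 4.1.

**Step 3. The cost of reaching $\mathcal H$.** Along a further subsequence, one of the following cases holds for all $M$.

- The set $\mathcal H$ meets $[0,T]\times O_M$. We then put $O=O_M$, $\theta=2$ and $p=p_Q$.
- It does not. We then put $O=\Omega$, $\theta=1$ and $p=p_\delta:=\max\{-\bar\phi_2(t,x):(t,x)\in\overline Q,\ d(x)\le\delta\}$.

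In both cases, $(-\hat\phi_2)_+\le p+o(1)$ on $\mathcal H$. Let $t_*$ be the first time at which $\max_{\overline O}\sigma=H$. The cylinder $(0,t_*)\times O$ is disjoint from $\mathcal H$. Proposition 4.1 therefore gives

$$
\int_{Q\setminus\mathcal H}w^2\ge(E_0-o(1))E_M,\qquad E_0=\frac{1-\varepsilon}{1+\varepsilon}\,\theta\mu.
$$

Hence $E\ge E_0>0$, and (5.2) yields $rE\le p^2(E-E_0)$. This forces $p^2>r$ and $E\ge E_0\kappa(p)$. Consequently,

$$
E\ge\frac{1-\varepsilon}{1+\varepsilon}\,\mu\min\{\kappa(p_\delta),2\kappa(p_Q)\}.
$$

Let $\varepsilon,\delta\to0$. Then $p_\delta\to p_\Gamma$, and $\kappa$ is continuous with values in $[1,+\infty]$. □

### 5.2. Upper bound

**Proposition 5.2.** *Let $(t_0,x_0)\in(0,T)\times\overline\Omega$ satisfy $p:=-\bar\phi_2(t_0,x_0)>\sqrt r$, and let $\theta$ be as in Lemma 4.2. Then*

$$
\limsup_{M\to\infty}\rho(M)^2/E_M\le\theta\mu\,\kappa(p).
$$

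*Proof.* Fix $\varepsilon>0$ with $(1-\varepsilon)p^2>r$. Take $F$ and $Z$ from Lemma 4.3, and put $I_F=\|F/Z\|_2^2$. Multiplying $F$ by a positive constant leaves $I_F$ unchanged, so we may assume that

$$
\|F\|_1=pI_F,\qquad\|Z\|_2^2\le(1+\varepsilon)p^2I_F.\tag{5.3}
$$

Define $\gamma$, $\ell$ and $L$ by

$$
\gamma I_F=\frac{r\theta(\mu+2\varepsilon)}{(1-\varepsilon)p^2-r},\qquad\ell^k=\gamma E_M,\qquad L=\ell\sqrt M=(\gamma\log M)^{1/k}.\tag{5.4}
$$

In this proof, constants may depend on $\varepsilon$, $F$ and $(t_0,x_0)$, and $M$ is large.

**Step 1. Prescribing the source.** Let $f\ge0$ be bounded and vanish for $t<t_0$. Put $z=S_{\bar u}f$ and $w=f/(\bar y_2+z_2)$, with $w=0$ for $t<t_0$. Then $y_{\bar u+w}=\bar y+z$, and (2.3) reads

$$
J(\bar u+w)-J(\bar u)=\int_Q\bar\phi_2f+r\int_Q\bar uw+\frac12\|z\|_2^2+\frac r2\|w\|_2^2.\tag{5.5}
$$

We take $f=f^0+f^1+f^2$, with supports in successive disjoint time intervals. The first term comes from Lemma 4.2, so $w=w^0$ for $t<t_*$. The second spreads a small mass along a set of codimension two. The third is a rescaled truncation of $F$.

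**Step 2. Scaling.** Choose $x_1$ with $|x_1-x_0|\le2L\ell$ and $\overline{B(x_1,L\ell)}\subset\Omega$. This is possible because $\partial\Omega$ is $C^1$ and $L\ell\to0$. Introduce

$$
\tau=\frac{t-t_*}{\ell^2}-L^2,\qquad\xi=\frac{x-x_1}\ell,\qquad\tilde f=\ell^4f,\quad\tilde z=\ell^2z,\quad\tilde w=\ell^2w.
$$

Each of $\|f\|_1$, $\|z\|_2^2$ and $\|w\|_2^2$ equals $\ell^k$ times its rescaled counterpart. The bounds (2.1) and (2.7) keep their form, and $\tilde w\le\tilde f/\tilde z_2$. The constraint $w\le M-N$ holds for $t>t_*$ provided that $\sup\tilde w=o(L^2)$ there.

The rescaled Neumann kernel converges pointwise to the heat kernel of $\mathbb R^n$. Indeed, for a pole in $B_{L/2}$, both kernels are at most $CL^{-n}$ on $\partial B_L$. By the maximum principle, they differ by at most $CL^{-n}$ in $B_L$.

Now let $|\tau|\le1$ and $|\xi|\le L$. The support of $\tilde f^0$ lies within distance $4L$ of $\xi$, at time lags between $L^2/2$ and $CL^n$. Its mass is at least $cL^{-2k}$. With $\alpha=2n^2$, (2.1) and (2.2) give

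$$
\tilde z_2(\tau,\xi)\ge L^{-\alpha}\qquad\text{for }|\tau|\le1,\ |\xi|\le L.\tag{5.6}
$$

**Step 3. The source $f^1$.** Put

$$
h=1/\lceil\sqrt L\rceil,\qquad\Lambda=\log L,\qquad\varrho=h\Lambda^{-3/(2k)}.
$$

Then $\varrho=o(h)$ and $\varrho^{-2}\le CL\Lambda^3$. Let $\xi_j$ run over the $h^{-k}$ points of $\{0\}\times\{h,2h,\dots,1\}^k$. On the interval $I=(h^2-(\alpha+2)\Lambda\varrho^2,\ h^2)\subset(-1,1)$, define

$$
\tilde f^1(\tau,\xi)=\Lambda^{1/2}\varrho^{-4}e^{(\tau-h^2)/\varrho^2}\sum_j\mathbf 1_{B(\xi_j,\varrho)}(\xi),
$$

and set $\tilde f^1=0$ at other times.

We claim that $\tilde w\le C\varrho^{-2}$ on $I$. During the initial time span $\varrho^2$ of $I$, (5.6) gives $\tilde w\le C\Lambda^{1/2}\varrho^{-4}L^{-2}\le\varrho^{-2}$. At a later time $\tau$, the source in the same ball during $(\tau-\varrho^2,\tau-\varrho^2/2)$ gives $\tilde z_2\ge c\varrho^2\tilde f^1$. This proves the claim. In particular, $\tilde w=o(L^2)$ uniformly on $I$, and

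$$
\int_I\!\int\tilde w^2\le C\varrho^{-4}\cdot\Lambda\varrho^2\cdot h^{-k}\varrho^n=C\Lambda^{-1/2}.\tag{5.7}
$$

The time integral of $\tilde f^1$ is constant on each ball, and each ball carries mass $q\le Ch^k/\Lambda$. By (2.7),

$$
\ell^{-k}\|Gf^1\|_2^2\le Cq^2\Big(h^{-k}\varrho^{-k}+\sum_{i\ne j}|\xi_i-\xi_j|^{-k}\Big)\le C\Lambda^{-2}\Big(\Lambda^{3/2}+\log\frac1h\Big)\to0.\tag{5.8}
$$

**Step 4. The source $f^2$.** Put $\tilde f^2=F\mathbf 1_{\{\tau>2h^2\}}$, which is bounded. Consider a point with $2h^2<\tau\le1$, $|\xi'|\le R\sqrt\tau$ and $\xi''\in\Pi$.

At least $c(\sqrt\tau/h)^k$ of the balls of Step 3 lie within distance $C\sqrt\tau$ of $\xi$. Each receives mass at least $ch^k/\Lambda$ during $(h^2-\varrho^2,h^2)$. By (2.1) and (2.2), they contribute at least $c/(\Lambda\tau)$ to $\tilde z_2(\tau,\xi)$.

Similarly, for $2h^2<s<\tau/2$, the function $F(s)$ has mass at least $ca'(s)\tau^{k/2}$ within distance $C\sqrt\tau$ of $\xi$. Therefore

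$$
\tilde z_2(\tau,\xi)\ge\frac c\tau\Big(\frac1\Lambda+\big(a(\tau/2)-a(2h^2)\big)_+\Big)\ge\frac{c\,a(\tau)}\tau.
$$

The last inequality uses $a(2h^2)\le C/\Lambda$ and $a(\tau/2)\ge a(\tau)/2$. It follows from (4.5) that

$$
\tilde w\le C\frac{a(\tau)}\tau\mathbf 1_{\{F>0\}}\qquad\text{for }\tau>2h^2.\tag{5.9}
$$

In particular, $\tilde w\le Ch^{-2}=o(L^2)$, so $\bar u+w\in U_M$. The majorant in (5.9) does not depend on $M$. It is square integrable, because $\int_0^1a^2\tau^{-1}d\tau=a(1)$.

Let $\tilde z^{(2)}$ be the rescaled $S_{\bar u}f^2$, extended by zero. By (2.1) and (2.2), it is dominated by $C\int_0^\tau e^{D(\tau-s)\Delta}F(s)\,ds$ on $\mathbb R^n$, for some $D>0$. This function is square integrable by Lemma 4.3.

After rescaling, the constant $\omega$ in (2.2) becomes $\omega\ell^2\to0$. The convergence of the kernels and dominated convergence thus give $\tilde z^{(2)}\to(0,Z)$, almost everywhere and in $L^2$. Since $\tilde z_2\ge\tilde z_2^{(2)}$, estimate (5.9) and the reverse Fatou lemma yield

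$$
\limsup_{M\to\infty}\int_{\{\tau>2h^2\}}\tilde w^2\le I_F.\tag{5.10}
$$

**Step 5. The balance.** Combining Lemma 4.2, (5.3), (5.7), (5.8) and (5.10), we obtain

$$
\limsup\frac{\|w\|_2^2}{E_M}\le\theta(\mu+\varepsilon)+\gamma I_F,\qquad\limsup\frac{\|z\|_2^2}{E_M}\le(1+\varepsilon)p^2\gamma I_F.
$$

The support of $f$ shrinks to $(t_0,x_0)$, and $\|f^2\|_1/E_M\to p\gamma I_F$. Hence

$$
\limsup E_M^{-1}\int_Q\bar\phi_2f\le-p^2\gamma I_F.
$$

The support also has measure at most $M^{-1-n/2}(\log M)^C=o(E_M)$. Thus $\|w\|_1=o(E_M)$ by the Cauchy–Schwarz inequality. Substituting into (5.5) and using (5.4), we find

$$
\limsup\frac{2\,(J(\bar u+w)-J(\bar u))}{E_M}\le r\theta(\mu+\varepsilon)-\big((1-\varepsilon)p^2-r\big)\gamma I_F=-r\theta\varepsilon<0.
$$

Therefore $\rho(M)\le\|w\|_2$ for large $M$. As $\varepsilon\to0$,

$$
\theta(\mu+\varepsilon)+\gamma I_F\to\theta\mu\Big(1+\frac r{p^2-r}\Big)=\theta\mu\,\kappa(p).\qquad\square
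$$

We can now state the main result.

**Theorem 5.1.** *Let $n\ge3$, let the domain and the data be as in Section 1, and let $\bar u$ satisfy Assumption 3.1. Then*

$$
\lim_{M\to\infty}\frac{\rho(M)^2}{M^{1-n/2}\log M}=\mu_n\min\{\kappa(p_\Gamma),\,2\kappa(p_Q)\}.
$$

*The limit is positive, and it is finite if and only if $p_Q>\sqrt r$.*

*Proof.* The lower bound is Proposition 5.1. By continuity, $p_\Gamma$ and $p_Q$ are the suprema of $-\bar\phi_2$ over $\Gamma$ and $Q$. For each of them that exceeds $\sqrt r$, apply Proposition 5.2 along a maximizing sequence. This gives the upper bound. □

## 6. APPLICATION TO PARTICULAR DATA

The following examples show that both terms of the minimum in Theorem 5.1 are needed.

### 6.1. Constant data

Take

$$
T=\tfrac12\log2,\qquad m=\tfrac32,\qquad y_0=(\tfrac16,\tfrac13),\qquad y_d=(1,2),\qquad r>\tfrac16.
$$

For $\bar u\equiv\frac32$, the reaction matrix has the eigenvector $(1,2)$ with eigenvalue $2$. Hence

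$$
\bar y=\tfrac16e^{2t}(1,2),\qquad\bar\phi=-e^{-2t}\int_t^Te^{2s}\big(1-\tfrac16e^{2s}\big)ds\ (1,2).
$$

The integral decreases from $3/8$ to $0$. Thus $p_\Gamma=p_Q=3/4$ and $\bar\phi_2\bar y_2+r\bar u\ge\frac32r-\frac14>0$. Assumption 3.1 holds, with $C_{\bar u}=\{0\}$.

If $n=2$ or $r>9/16$, the radius stays bounded away from zero. If $n\ge3$ and $1/6<r<9/16$, then on every bounded $C^1$ domain,

$$
\rho(M)^2\sim\frac{9\mu_n}{9-16r}\,M^{1-n/2}\log M.
$$

So the radius can tend to zero even when the lower bound is active everywhere and the gradient of $J$ is uniformly positive.

### 6.2. A target supported in the interior

Let $m<0$ and $y_d=(g,g)$, where $0\le g\in C_c(\Omega)$ and $\max g=1$. Put

$$
P(t)=\int_0^{T-t}e^se^{s\Delta}g\,ds.
$$

As $T\to0$, we have $T^{-1}\max_{\overline Q}P\to1$ and $T^{-1}\max_{\overline\Gamma}P\to0$. Fix $T$ small and put $r=T^2/4$, so that $\max_{\overline\Gamma}P<\sqrt r<\max_{\overline Q}P$.

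Take $y_0=(\epsilon,\epsilon)$ with $\epsilon>0$. Let $\bar u$ minimize $J$ over $U_1$; such a control exists by the direct method. On $U_1$, states are uniformly $O(\epsilon)$ and adjoint states are uniformly bounded. The first-order condition identifies $\bar u$ with the projection of $-\bar\phi_2\bar y_2/r$ onto $[m,1]$, so $\|\bar u\|_\infty=O(\epsilon)$. Moreover,

$$
J''(\bar u)(v,v)\ge(r-C\epsilon)\|v\|_2^2,
$$

and $-\bar\phi_2\to P$ uniformly as $\epsilon\to0$. For small $\epsilon$, Assumption 3.1 therefore holds and $p_\Gamma<\sqrt r<p_Q$. For $n\ge3$, Theorem 5.1 gives

$$
\rho(M)^2\sim\frac{2\mu_np_Q^2}{p_Q^2-r}\,M^{1-n/2}\log M.
$$

In this example neither constraint is active, and the Hessian is coercive on all of $L^2(Q)$.

## 7. CONCLUSION

For system (1.1) with nonnegative initial data, an inactive control bound can determine the size of the neighborhood in which second-order conditions certify optimality. The radius stays bounded below if $n=2$ or $p_Q<\sqrt r$. If $n\ge3$ and $p_Q>\sqrt r$, it tends to zero according to (1.3). The leading term involves the problem only through $n$, $r$ and two extreme values of the adjoint state. In particular, it does not involve the coercivity constant of the Hessian.

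Several questions remain open. In the borderline case $n\ge3$, $p_Q=\sqrt r$, we have shown only that $\rho(M)^2/E_M\to\infty$. Our proofs use the sign of the initial state and the distributed tracking term, so they do not cover sign-changing states or purely terminal costs. For domains with corners, we expect the boundary constant to depend on the tangent cones.
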